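# Premise Complexity of Judgment Aggregation

Claude

*Autonomous unpublished manuscript*

## Abstract

The premise-based procedure can reject a conclusion that every agent accepts. We ask how many premises it takes to prevent this, if premises may be formulas of any length over old and new variables. (1) Consider the agenda consisting of $v$ variables and all applications of a fixed connective to literals and constants. Either the variables themselves suffice as premises, or at least $2^{(v-1)/2}$ premises are needed, already for three agents. In the second case the number is exactly $2^v-2$ for every connective other than a parity. (2) Suppose instead that each position comes with one prescribed ballot, and that the same premises must serve every odd number of agents and every procedure in a class. For the anonymous, unanimous, weakly rational and systematic procedures, the number of premises is then polynomially equivalent to the size of a smallest monotone switching network that recognises inconsistency. For rankings of $r$ alternatives it is $r^{\Theta(\log r)}$. (3) With prescribed ballots and the majority rule alone, polynomially many premises suffice for every agenda; this proof is nonconstructive. All lower bounds are unconditional.

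## 1. Introduction

In judgment aggregation (JA), a group has to reach a consistent position on several logically related propositions. Voting on each proposition may produce an inconsistent outcome. A standard remedy is to vote only on certain *premises* and to derive the *conclusions* from the result. This premise-based procedure (PBP) has a well-known defect. Suppose a permit may be granted only if conditions $p$, $q$ and $r$ are all met, and three inspectors report as follows:

| | $p$ | $q$ | $r$ | $p\wedge q\wedge r$ |
|---|---|---|---|---|
| Inspector 1 | No | Yes | Yes | No |
| Inspector 2 | Yes | No | Yes | No |
| Inspector 3 | Yes | Yes | No | No |
| PBP | Yes | Yes | Yes | Yes |

The permit is granted although every inspector would refuse it.

Endriss, Grandi, and Porello (2012) give the dual of this example in their study of the complexity of JA. Taking the literals as premises, they show that the PBP is consistent, easy to compute and NP-hard to manipulate. They also note that consistency only requires the premises to be *safe* for the majority rule. This leaves room for improvement, as other safe premises might preserve unanimity. Such premises always exist: list all consistent positions, ask for each $i$ whether the correct position is among the first $i$, and the PBP returns the position of the median agent. But this can take exponentially many premises.

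We determine how much of this cost can be avoided. We count premises, and place no restriction on their length or on the difficulty of deriving conclusions from them.

- **Unrestricted ballots.** For the agenda generated by any one connective over $v$ variables, we prove a dichotomy: if the literals do not preserve unanimity, then no safe set of fewer than $2^{(v-1)/2}$ premises does. Except for parities, we determine the optimum exactly (Theorem 4). There are also agendas of $m$ constant-size formulas that need $2^{\Omega(m)}$ premises (Theorem 5). These results hold for each fixed odd number $n\geqslant3$ of agents.

- **Prescribed ballots and classes of procedures.** We then let the designer prescribe one ballot for each position. The design has to work for all odd $n$ and, as in the safety problem of Endriss et al., for a whole class of procedures. Up to a square, the number of premises is the size of a smallest *directed* monotone network recognising inconsistency for a class of monotonic neutral procedures, and of an *undirected* one for the systematic procedures (Theorem 8). Rankings of $r$ alternatives need at most $r(r-1)$ premises in the first case and $r^{\Theta(\log r)}$ in the second.

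- **Prescribed ballots and the majority rule.** If the majority rule is the only procedure to be served, then $m^{O(1)}$ premises suffice for every agenda with $m$ issues, for all odd $n$ at once (Theorem 14).

Endriss et al. show that deciding safety is $\Pi_2^p$-complete for the majority rule, the systematic procedures and the independent procedures alike. The number of premises separates these three classes.

Section 2 fixes the framework, and Sections 3, 4 and 5 treat the three settings in turn. Section 6 discusses related work and Section 7 lists open questions.

## 2. The Formal Framework

In this section we recall the notions we need from Endriss et al. (2012) and describe sets of premises in geometric terms.

### 2.1 Notation and Terminology

An *agenda* $\Phi$ is a finite nonempty set of propositional formulas, none doubly negated, that is closed under complementation. We write $m$ for its number of *issues*, i.e., complementary pairs. The set of complete and consistent subsets of $\Phi$ is $\mathcal J(\Phi)$. The number $n\geqslant3$ of agents is always odd. A *procedure* is a function $F:\mathcal J(\Phi)^n\to2^\Phi$. We use the following axioms.

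- **Weak rationality** (WR): every outcome contains exactly one formula from each issue.
- **Anonymity** (A): permuting the agents does not change the outcome.
- **Unanimity** (U): a formula accepted by all agents is in the outcome.
- **Neutrality** (N): within a profile, formulas with the same supporters are treated alike.
- **Independence** (I): the decision on a formula depends only on who supports it.
- **Systematicity** (S): this dependence is moreover the same for all formulas.
- **N-monotonicity** ($\mathrm M^{\mathrm N}$): within a profile, if $\varphi$ is in the outcome and the supporters of $\psi$ strictly include those of $\varphi$, then $\psi$ is in the outcome.

An agenda has the *median property* (MP) if its minimally inconsistent subsets have size at most 2. These are exactly the agendas on which the majority rule is always consistent (Nehring & Puppe, 2007; Endriss et al., 2012, Theorem 11).

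Let $\Psi$ be a second agenda, whose $D$ issues we call *premises*. By using syntactic variants we may take it to be disjoint from $\Phi$. Given a profile over $\Psi\cup\Phi$, the PBP returns the set $\Delta$ of formulas in $\Psi$ that have a majority, together with all formulas in $\Phi$ entailed by $\Delta$.

We write complete positions on $\Psi$ as vectors $z\in\{\pm1\}^D$. A *literal* over the premises is then a linear function $z\mapsto\pm z_j$, which is true when its value is $+1$. A *2-clause* is a disjunction of two literals, possibly equal. There are $2D^2$ non-tautological 2-clauses. A set of vectors is *median-closed* if it is closed under the coordinatewise majority $\operatorname{maj}(a,b,c)$. The following fact is standard (Schaefer, 1978).

**Fact 1.** *A set of vectors is median-closed if and only if it is the set of solutions of some family of 2-clauses. Such a set is closed under majorities of any odd number of vectors.*

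### 2.2 Bases

**Definition 1.** *A **basis** for $\Phi$ is an agenda $\Psi$, possibly with new variables, such that each $z\in\mathcal J(\Psi)$ entails a judgment set $h(z)\in\mathcal J(\Phi)$. The basis is **unanimous** if the PBP with premises $\Psi$ and conclusions $\Phi$ is consistent and satisfies* (U).

The entailment requirement loses no generality, since (U) forces it on profiles in which all agents agree. The map $h$ is necessarily onto. Our first lemma lets us dispense with formulas.

**Lemma 2.** *Let $D\geqslant1$, let $M\subseteq\{\pm1\}^D$, and let $h:M\to\mathcal J(\Phi)$ be onto. Then there is a basis $\Psi$ with $\mathcal J(\Psi)=M$ and entailment map $h$. Such a basis is unanimous if and only if $M$ and all sets $M_\varphi=\{z\in M\mid\varphi\in h(z)\}$, for $\varphi\in\Phi$, are median-closed.*

*Proof.* Fix a right inverse $e$ of $h$. Let $x$ range over assignments to the variables of $\Phi$, and let $J_x$ be the judgment set true at $x$. Let $y\in\{\pm1\}^D$ range over assignments to $D$ new variables. Put $z(x,y)=y$ if $y\in M$ and $h(y)=J_x$, and $z(x,y)=e(J_x)$ otherwise. Let the $j$th premise express $z(x,y)_j=+1$. The range of $z$ is $M$, and $h(z(x,y))=J_x$ always holds. This proves the first claim.

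The PBP is consistent and unanimous exactly when $M$ and all $M_\varphi$ are closed under majorities of $n$ vectors. By Fact 1, median-closed sets have this property. Conversely, $\frac{n-1}2$ copies each of $a$ and $b$, together with one copy of $c$, have majority $\operatorname{maj}(a,b,c)$. $\square$

## 3. Unrestricted Ballots

In this section agents may submit any consistent judgments on the premises.

### 3.1 Problem Definition

**Definition 2.** *The **premise complexity** $\pi(\Phi)$ is the least number of premises in a unanimous basis for $\Phi$.*

By Lemma 2, this number does not depend on $n$.

Call $J\in\mathcal J(\Phi)$ a *descendant* of $J_1,J_2,J_3$ if $J\supseteq J_1\cap J_2\cap J_3$. Call $Y\subseteq\mathcal J(\Phi)$ *stable* if it contains all descendants of any three of its members. For a unanimous basis, $h(\operatorname{maj}(a,b,c))$ is a descendant of $h(a),h(b),h(c)$. Hence $h^{-1}(Y)$ is median-closed whenever $Y$ is stable.

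### 3.2 Conservative Colourings

Let $M$ be median-closed. A map $h$ from $M$ onto a set $Y$ of *colours* is *conservative* if $h(\operatorname{maj}(a,b,c))\in\{h(a),h(b),h(c)\}$ for all $a,b,c\in M$. Every union of colour classes is then median-closed.

**Lemma 3.** *For $N\geqslant4$, the least $D$ for which some median-closed $M\subseteq\{\pm1\}^D$ has a conservative colouring with $N$ colours is $N-2$.*

*Proof.* For the upper bound, take the ladder $\{1,\dots,N-2\}\times\{0,1\}$. Encode the first coordinate $i$ by the $N-3$ bits "$i\geqslant2$", …, "$i\geqslant N-2$", and the second by one bit. Majority then acts as the median on both coordinates. Give each of the four corners its own colour, and each of the $N-4$ inner rungs one further colour.

The median of three points lies on the rung of one of them, which settles the case of an inner rung. If it lies on an end rung, so do two of the three points. Either these two coincide, and then they equal the median, or they are the two points of that rung. So the colouring is conservative.

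For the lower bound, we show by induction on $D$ that any conservative colouring has $N\leqslant D+2$ colours. The cases $D=0$ and $N=1$ are trivial. Choose a point $z_x$ of each colour $x\in Y$, and let
$$\Lambda=\Big\{\lambda\in\mathbb R^Y\ \Big|\ \sum_x\lambda_xz_x=0\Big\}.$$
For $\lambda\in\Lambda$, put $A=\{x\mid\lambda_x>0\}$, $B=\{x\mid\lambda_x<0\}$ and
$$w_\lambda=\sum_{x\in A}|\lambda_x|z_x=\sum_{x\in B}|\lambda_x|z_x.$$
We distinguish two cases.

(1) *Some $w=w_\lambda$ is nonzero*, say $w_j\neq0$. Take any $z\in M$, and let $z'$ be the sign vector of $w+\varepsilon z$ for small $\varepsilon>0$. Let $\ell\vee\ell'$ be a 2-clause true on the median-closed set $h^{-1}(A\cup\{h(z)\})$. The linear inequality $\ell+\ell'\geqslant0$ holds on this set, and therefore at $w+\varepsilon z$. So $z'$ satisfies the clause.

By Fact 1, $z'\in M$ and $h(z')\in A\cup\{h(z)\}$. In the same way $h(z')\in B\cup\{h(z)\}$, and thus $h(z')=h(z)$. Hence all colours occur among the points of $M$ whose $j$th coordinate has the sign of $w_j$. Restrict to these points, delete coordinate $j$, and apply the induction hypothesis.

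(2) *All $w_\lambda$ are zero.* As $N\leqslant D+\dim\Lambda$, it suffices to show that $\dim\Lambda\leqslant2$. Let $Y_0$ be the union of the supports of the vectors in $\Lambda$, which we may assume to be nonempty. In this case $\lambda\in\Lambda$ implies $|\lambda|\in\Lambda$. Summing over a basis of $\Lambda$ gives $\sum_{x\in Y_0}\alpha_xz_x=0$ with all $\alpha_x>0$.

Let $C\subseteq M$ be the solution set of all 2-clauses true on $\{z_x\mid x\in Y_0\}$. For any such clause $\ell\vee\ell'$, the numbers $(\ell+\ell')(z_x)$ are nonnegative and their $\alpha$-weighted sum is zero. So they all vanish, and $C$ is defined by equations $\ell=-\ell'$. That is, $C$ is a cube with repeated, possibly negated, coordinates. A 2-clause that is false somewhere on $C$ is therefore false on at least a quarter of $C$.

For $x\in Y_0$, some 2-clause is true on $h^{-1}(Y\setminus\{x\})$ and false at $z_x$. Thus colour $x$ occupies at least a quarter of $C$, and $|Y_0|\leqslant4$. Finally, $\dim\Lambda=|Y_0|-\operatorname{rank}\{z_x\mid x\in Y_0\}$, and any three distinct sign vectors have rank at least 2. Hence $\dim\Lambda\leqslant2$. $\square$

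Together with Lemma 2, the ladder shows that $\pi(\Phi)\leqslant|\mathcal J(\Phi)|-2$ whenever $|\mathcal J(\Phi)|\geqslant4$.

### 3.3 A Dichotomy for Connectives

Let $f$ be a Boolean function, viewed as a connective. The agenda $\Phi_{f,v}$ consists of $p_1,\dots,p_v$, all formulas obtained by applying $f$ to literals over these variables and to the constants $\top,\bot$, and all complements. We identify its judgment sets with assignments in $\mathbb F_2^v$.

**Theorem 4.** *Let $v\geqslant3$.*

*(i) If both $f$ and $\neg f$ are conjunctions of 2-clauses, then $\pi(\Phi_{f,v})=v$.*

*(ii) If $f$ or $\neg f$ is the parity of three or more of its arguments, then $2^{(v-1)/2}\leqslant\pi(\Phi_{f,v})\leqslant2^v-2$.*

*(iii) In all other cases, $\pi(\Phi_{f,v})=2^v-2$.*

*Proof.* (i) By Lemma 2, the variables form a unanimous basis. Fewer than $v$ premises cannot distinguish $2^v$ judgment sets.

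(ii) Only the lower bound remains to be shown. Up to equivalence, the agenda contains all parities of at most three variables. Given assignments $x_1,x_2,x_3$, associate with variable $j$ the vector $(x_{1j}+x_{3j},\,x_{2j}+x_{3j})\in\mathbb F_2^2$. A set of variables has the same parity under all three assignments exactly when its vectors sum to zero. Any such set splits into zero-sum subsets of size at most three. So a descendant satisfies every affine equation that $x_1,x_2,x_3$ satisfy, and affine subspaces are stable.

Take a unanimous basis with $D$ premises, and choose $z_x\in h^{-1}(x)$ for each $x$. Consider any of the $2^v(2^v-1)$ pairs $(x,a)$ of an assignment and a nonzero linear form. By Fact 1, some 2-clause is true on $h^{-1}(\{y\mid a(y)\neq a(x)\})$ and false at $z_x$. Say that this clause *serves* $(x,a)$.

For a given clause, let $Z$ be the image under $h$ of the points that falsify it. The clause serves $(x,a)$ only if $x\in Z$ and $a$ is constant on $Z$. If the affine hull of $Z$ has dimension $d$, there are at most $2^d(2^{v-d}-1)\leqslant2^v-1$ such pairs. Hence $2D^2\geqslant2^v$.

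(iii) By Lemma 3, it suffices to show that any descendant $y$ of $x_1,x_2,x_3$ is one of these three, for then $h$ is conservative in every unanimous basis.

All affine functions fall under (i) or (ii), so $f$ is not affine. Hence we can fix all but two arguments so that an odd number of the four remaining inputs make $f$ true. The resulting function is a conjunction or disjunction of two literals. Up to equivalence, the agenda therefore contains all 2-clauses over $p_1,\dots,p_v$. The set $\{x_1,x_2,x_3,\operatorname{maj}(x_1,x_2,x_3)\}$ is median-closed, so it contains $y$ by Fact 1.

Suppose that $y$ is the majority and differs from each $x_i$. Choose a literal $\ell_i$ that is true at $x_i$ and false at $y$. It must be false at the other two assignments. As (i) does not apply, some $g\in\{f,\neg f\}$ is true at three inputs $b_1,b_2,b_3$ and false at their majority.

Fill each argument of $g$ as follows. If $b_1,b_2,b_3$ agree there, use their common value. If $b_i$ is the odd one out, use $\ell_i$ when its value is true and $\neg\ell_i$ otherwise. The arguments evaluate to $b_i$ at $x_i$, and to $\operatorname{maj}(b_1,b_2,b_3)$ at $y$. So the agenda has a formula that is true at every $x_i$ and false at $y$, a contradiction. $\square$

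For example, binary conjunctions need $v$ premises, while ternary conjunctions need $2^v-2$.

### 3.4 Sparse Agendas

The hard agendas above have $\Omega(v^3)$ issues. We next obtain a bound that is exponential in the number of issues. It is optimal up to the constant in the exponent, since $|\mathcal J(\Phi)|\leqslant2^m$.

**Theorem 5.** *For infinitely many $m$ there is an agenda $\Phi$ with $m$ issues, each of constant size, such that $\pi(\Phi)\geqslant2^{\Omega(m)}$.*

*Proof.* Gallager (1963) showed that there are constants $c,\delta,\rho>0$ with the following property. For infinitely many $v$, some linear code $Y\subseteq\mathbb F_2^v$ has size at least $2^{\rho v}$ and minimum distance at least $\delta v$, and is defined by at most $v$ parity checks on at most $c$ variables each.

Take as issues the variables, the checks, and $\lceil24v/\delta^3\rceil$ random clauses $\ell_1\vee\ell_2\vee\ell_3$ with independent uniform literals. Fix $x_1,x_2,x_3,y\in Y$ with $y\notin\{x_1,x_2,x_3\}$. With probability at least $(\delta/2)^3$, each $\ell_i$ is true at $x_i$ and false at $y$. Such a clause prevents $y$ from being a descendant. The probability that no clause does so is at most $e^{-3v}<2^{-4v}$, so some choice of clauses works for all quadruples.

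The checks make $Y$ stable. For any unanimous basis, $h^{-1}(Y)$ is thus median-closed, and $h$ is conservative on it. Lemma 3 gives $\pi(\Phi)\geqslant2^{\rho v}-2$, while $m=O(v)$. $\square$

## 4. Prescribed Ballots and Classes of Procedures

A basis may offer several ways of justifying the same conclusions. We now allow the designer to prescribe one of them. On the other hand, the designer may only know a class to which the procedure applied to the premises belongs.

### 4.1 Problem Definition

**Definition 3.** *A **scheme** for $\Phi$ consists of a basis $\Psi$ with $\mathcal J(\Psi)=\{\pm1\}^D$ and a map $e:\mathcal J(\Phi)\to\{\pm1\}^D$ with $h(e(J))=J$. It is **unanimous for a class** of weakly rational procedures on $\Psi$ if*
$$h\big(F(e(J_1),\dots,e(J_n))\big)\supseteq J_1\cap\dots\cap J_n$$
*for every odd $n\geqslant3$, every $n$-agent procedure $F$ in the class, and all $J_1,\dots,J_n\in\mathcal J(\Phi)$.*

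The premises of a scheme are logically independent, so outcomes are always consistent. This requirement costs nothing, as Lemma 2 allows us to extend any $h$ to the whole cube. We denote the least number of premises in a unanimous scheme as follows, with value $\infty$ if there is none.

| Class | Number of premises |
|---|---|
| the majority rule | $\pi_{\rm maj}$ |
| WR, A, U, N, $\mathrm M^{\mathrm N}$ (*monotonic*) | $\pi_{\rm mon}$ |
| WR, A, U, S (*systematic*) | $\pi_{\rm sys}$ |
| WR, A, U, N (*neutral*) | $\pi_{\rm neu}$ |
| WR, A, U, I (*independent*) | $\pi_{\rm ind}$ |

### 4.2 Possible Outcomes

Fix a class. For $Z\subseteq\{\pm1\}^D$, let $\operatorname{Out}(Z)$ be the set of outcomes of its procedures on profiles, of any odd size $n\geqslant 3$, with all ballots in $Z$.

**Lemma 6.** *For nonempty $Z$, the set $\operatorname{Out}(Z)$ consists of the vectors satisfying*

*(a) all 2-clauses true on $Z$, for the monotonic class;*

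*(b) all equations $\ell=\ell'$ true on $Z$, where $\ell,\ell'$ are literals or constants $\pm1$, for both the systematic and the neutral class;*

*(c) all literals true on $Z$, for the independent class.*

*Proof.* We first check that outcomes satisfy these constraints. If $\ell\vee\ell'$ holds on $Z$, then every supporter of $-\ell$ supports $\ell'$. By (N), ($\mathrm M^{\mathrm N}$) and (WR), the outcome satisfies the clause. For (b) use (N), (U) and (WR), and for (c) use (U).

Conversely, let $z$ satisfy the relevant constraints. List $Z$ as $z_1,\dots,z_t$ with $t\geqslant2$, repeating a vector if necessary. Consider the profile of $n=2^t-1$ agents in which $2^{i-1}$ agents submit $z_i$.

For (a), return $z$ on all reorderings of this profile, and the majority outcome elsewhere. This procedure satisfies (A) and (WR). The other three axioms concern one profile at a time, and on the exceptional profiles they follow from the clauses that $z$ satisfies.

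For (b), the number of supporters of a literal or constant $\ell$ determines its values on $Z$, and hence determines $\ell(z)$. This defines a partial function $g$ from $\{0,\dots,n\}$ to $\{\pm1\}$ with $g(n)=1$ and $g(n-i)=-g(i)$. Extend it to a total function with these properties. Accepting a literal with $i$ supporters exactly when $g(i)=1$ gives a procedure in the systematic class that returns $z$.

For (c), do the same with a separate function $g$ for each premise. $\square$

Lemmas 2 and 6 give
$$\pi_{\rm maj}\leqslant\pi_{\rm mon}\leqslant\pi_{\rm sys}=\pi_{\rm neu}\leqslant\pi_{\rm ind}\qquad\text{and}\qquad\pi_{\rm mon}\leqslant\pi.$$
For the last inequality, take a unanimous basis, choose any right inverse $e$ of $h$, and extend $h$ to the cube. Ballots in $M_\varphi$ yield outcomes in $M_\varphi$ by Lemma 6(a).

Given a map $e:\mathcal J(\Phi)\to\{\pm1\}^D$, put $O_\varphi=\operatorname{Out}(\{e(J)\mid\varphi\in J\})$. This set is empty if $\varphi$ is a contradiction. We have $e(J)\in O_\varphi$ whenever $\varphi\in J$, so $\bigcap_{\varphi\in S}O_\varphi$ is nonempty for every consistent $S\subseteq\Phi$.

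**Lemma 7.** *The map $e$ is part of a scheme that is unanimous for the class if and only if $\bigcap_{\varphi\in S}O_\varphi=\emptyset$ for every inconsistent $S\subseteq\Phi$.*

*Proof.* In a unanimous scheme, any $z$ in the intersection has $h(z)\supseteq S$, so $S$ is consistent. Conversely, the condition says that $\{\varphi\mid z\in O_\varphi\}$ is consistent for every $z$. Let $h(z)$ be a complete and consistent extension of this set. Then $h(e(J))=J$, and Lemma 2 supplies the basis. $\square$

### 4.3 Linking Classes of Procedures and Switching Networks

A *monotone network* over $\Phi$ is a directed or undirected multigraph with two special nodes $s$ and $t$. Each edge is unlabelled or labelled with a formula of $\Phi$. An edge is *open* under $S\subseteq\Phi$ if it is unlabelled or its label is in $S$. The network *accepts* $S$ if there is an open path from $s$ to $t$.

Let $\operatorname{dir}(\Phi)$ and $\operatorname{und}(\Phi)$ be the least numbers of nodes in a directed and an undirected network, respectively, that accept exactly the inconsistent subsets of $\Phi$.

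**Theorem 8.** *For every agenda $\Phi$:*

*(i) $\pi_{\rm mon}(\Phi)\leqslant\operatorname{dir}(\Phi)\leqslant4\,\pi_{\rm mon}(\Phi)^2+2$;*

*(ii) $\pi_{\rm sys}(\Phi)\leqslant\operatorname{und}(\Phi)\leqslant2(\pi_{\rm sys}(\Phi)+1)^2+2$;*

*(iii) $\pi_{\rm ind}(\Phi)\leqslant m$ if $\Phi$ has the* MP, *and $\pi_{\rm ind}(\Phi)=\infty$ otherwise.*

*Proof.* We begin with the left-hand inequalities. Given a network, use one premise per node. Let $e(J)_u=+1$ exactly if an open path under $J$ leads from $s$ to $u$. For $\varphi\in J$, the vector $z=e(J)$ satisfies $z_s=+1$ and $z_t=-1$. It also satisfies the implication $z_u\to z_w$ for each edge from $u$ to $w$ that is unlabelled or labelled $\varphi$. In the undirected case these implications are equations.

By Lemma 6, every point of $O_\varphi$ satisfies the same constraints. If $S$ is inconsistent, an open path under $S$ would force $z_t=+1$ for any $z\in\bigcap_{\varphi\in S}O_\varphi$. So this intersection is empty, and Lemma 7 applies.

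For the right-hand inequalities, take a unanimous scheme with $D$ premises. By Lemmas 6 and 7, $S$ is inconsistent exactly if the constraints true on the sets $O_\varphi$, for $\varphi\in S$, have no common solution.

In case (i), form a graph on the $2D$ literals. For each clause $\ell\vee\ell'$ true on $O_\varphi$, add arcs $-\ell\to\ell'$ and $-\ell'\to\ell$ with label $\varphi$. The clauses belonging to $S$ are unsatisfiable exactly if, for some premise $q$, open paths lead from $q$ to $-q$ and back (Aspvall, Plass, & Tarjan, 1979). For each $q$, take two copies of the graph. Add unlabelled arcs from $s$ to $q$ in the first copy, from $-q$ in the first to $-q$ in the second, and from $q$ in the second to $t$. This network has $4D^2+2$ nodes.

In case (ii), form a graph on the $2D$ literals and the two constants. Join $\ell$ and $\ell'$ by an edge labelled $\varphi$ whenever $\ell=\ell'$ holds on $O_\varphi$. If an open path joins some node to its negation, the equations are unsolvable. Otherwise negation pairs up the components, and we get a solution by giving opposite values to the members of each pair, respecting the constants. So take one copy of the graph for each $q$ that is a premise or the constant $+1$, and join $s$ to $q$ and $-q$ to $t$ by unlabelled edges. This network has $(D+1)(2D+2)+2$ nodes.

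For (iii), each nonempty $O_\varphi$ is a subcube, and pairwise intersecting subcubes have a common point. A minimally inconsistent set of size at least 3 therefore violates the condition of Lemma 7. If $\Phi$ has the MP, let $e(J)$ record the position of $J$ on each issue. Any inconsistent set contains a contradiction $\varphi$, for which $O_\varphi=\emptyset$, or an inconsistent pair $\varphi,\psi$. In the latter case $O_\varphi$ and $O_\psi$ give opposite values to the coordinate of $\psi$. $\square$

### 4.4 Rankings, Assignments and Disjunctions

The *ranking agenda* has a formula $a\succ b$ for any two of $r\geqslant3$ alternatives, with complement $b\succ a$. Its judgment sets are the linear orders. The *assignment agenda* has an issue "worker $i$ gets job $j$" for all $i,j\leqslant r$. Its judgment sets are the perfect matchings. Both can be written in propositional logic: use one variable per issue, and read every infeasible truth assignment as one fixed feasible one.

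We use two results from monotone complexity. The smallest undirected monotone network that decides $s$–$t$ reachability in directed graphs on $V$ vertices, with arcs as labels, has $V^{\Theta(\log V)}$ nodes (Potechin, 2017). Monotone formulas that decide whether a bipartite graph with $r$ vertices on each side has a perfect matching have size $2^{\Omega(r)}$ (Raz & Wigderson, 1992).

**Theorem 9.** *The ranking agenda has $\pi_{\rm mon}\leqslant\pi\leqslant r(r-1)$ and $\pi_{\rm sys}=r^{\Theta(\log r)}$.*

*Proof.* Let a ballot give each alternative $a$ a grade $g_a\in\{1,\dots,r\}$, encoded by $r-1$ threshold bits. Let $h$ rank by grade, breaking ties in a fixed order. Each set $M_{a\succ b}$ is defined by $g_a\geqslant g_b$ or by $g_a>g_b$, and medians preserve both conditions. Lemma 2 gives the first claim.

By Theorem 8(i), there is a directed network with $O(r^4)$ nodes. Take an undirected network that decides reachability on this node set. Replace each edge labelled $u\to w$ by parallel edges, one for each arc from $u$ to $w$ in the directed network and labelled as that arc is. This shows that $\operatorname{und}\leqslant r^{O(\log r)}$.

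For the lower bound, let $G$ be a directed graph on $V=\lfloor\sqrt r\rfloor$ vertices, including $s$ and $t$. Use alternatives $(u,i)$, for vertices $u$ and $1\leqslant i\leqslant V$. Let $S_G$ contain $(t,V)\succ(s,1)$, and $(u,i)\succ(w,i+1)$ whenever $i<V$ and either $u=w$ or $u\to w$ is an arc.

The set $S_G$ is inconsistent exactly if it contains a cycle, which happens exactly if $t$ is reachable from $s$. Each formula belongs to $S_G$ always, never, or when one particular arc is present. Contracting, deleting and relabelling edges accordingly turns a network for inconsistency into one for reachability. Hence $\operatorname{und}\geqslant V^{\Omega(\log V)}$, and Theorem 8(ii) completes the proof. $\square$

**Theorem 10.** *The assignment agenda has $\pi\geqslant\pi_{\rm mon}\geqslant2^{\Omega(\sqrt r)}$.*

*Proof.* Repeated squaring of the adjacency matrix turns a directed network with $V$ nodes into a monotone formula of size $r^2V^{O(\log V)}$. Restrict this formula to sets of statements of the form "$i$ does not get $j$". Such a set is inconsistent exactly if the remaining pairs contain no perfect matching. Exchanging $\wedge$ with $\vee$, and $\top$ with $\bot$, thus gives a monotone formula for perfect matching. So $\log^2V=\Omega(r)$, and Theorem 8(i) applies. $\square$

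Finally, prescribing ballots can save exponentially many premises, even for the systematic class.

**Proposition 11.** *The agenda with issues $p_i\vee p_j\vee p_k$, for all $i,j,k\leqslant v$, has $\pi\geqslant2^{v/2-1}$ and $\pi_{\rm sys}=O(v^3)$.*

*Proof.* Identify judgment sets with subsets of $\{1,\dots,v\}$. For each proper subset $x$, the set $\{y\mid y\not\subseteq x\}$ is stable: given three members, pick an element outside $x$ from each and consider the corresponding disjunction. In a unanimous basis, some 2-clause $C_x$ is therefore true on the preimage of this set and false at a point of $h^{-1}(x)$. If $C_x=C_y$, then $x\subseteq y$ and $y\subseteq x$. Hence $2D^2\geqslant2^v-1$.

A set is inconsistent exactly if it accepts a disjunction each of whose variables occurs in a rejected disjunction. An undirected network tests this with one path of four steps per disjunction, using parallel edges in each step. Now apply Theorem 8(ii). $\square$

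## 5. Prescribed Ballots and the Majority Rule

We now show that no agenda needs superpolynomially many premises if ballots are prescribed and the majority rule is known to be used. Each judgment set will receive a list of random scores, and the premises will reveal the median of each score. The difficulty is that one list has to work for profiles of all sizes.

### 5.1 Random Scores

Write $X=\mathcal J(\Phi)$. Let $k$ be the larger of $|\Phi|$ and a sufficiently large absolute constant, and put
$$\eta=\frac1{10k},\qquad R=2k^2(k+1),\qquad W=\frac{8R}\eta,\qquad\gamma=\frac1{10W},\qquad K=W^3.$$
Draw $u(J)\in\{1,\dots,W\}$ for each $J\in X$, and $c_\varphi\in\{0,\dots,2k-1\}$ for each $\varphi\in\Phi$, independently and uniformly. The *random score* is
$$\sigma(J)=u(J)+(k+1)\sum_{\varphi\in\Phi\setminus J}c_\varphi.$$
The second term lies between $0$ and $R$.

For a probability distribution $\nu$ on $X$ and $0<\theta<1$, define the *quantile*
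$$Q_{\nu,\theta}(\sigma)=\min\{t\in\mathbb Z\mid\nu(\sigma\leqslant t)\geqslant\theta\}.$$
Let $\mathcal Q$ be the set of functions $Q_{\nu,\theta}$ for which the support of $\nu$ has size at most $2K$.

**Lemma 12.** *There are scores $\sigma_1,\dots,\sigma_L$, with $L=O(K^2/\eta)$, such that the following holds for all $Q,Q'\in\mathcal Q$. If $Q(\sigma_j)\leqslant Q'(\sigma_j)$ for all $j$, then $\Pr[Q(\sigma)>Q'(\sigma)]\leqslant\eta$.*

*Proof.* The function $Q_{\nu,\theta}$ is determined by the support of $\nu$ and by which subsets of the support have mass at least $\theta$. There are $2^{O(d^2)}$ linear threshold functions on $d$ Boolean variables (Muroga, 1971), and $|X|\leqslant2^k$. So $|\mathcal Q|\leqslant2^{O(K^2)}$. If we draw $L$ scores independently, the claim fails with probability at most $|\mathcal Q|^2(1-\eta)^L$. This is less than 1 for a suitable $L=O(K^2/\eta)$. $\square$

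Fix these scores. The next lemma traps the median of an arbitrary distribution between two members of $\mathcal Q$.

**Lemma 13.** *For every distribution $\mu$ on $X$ there are $Q^-,Q^+\in\mathcal Q$, whose values depend only on the scores of points in the support of $\mu$, such that*
$$Q^-(\sigma_j)\leqslant Q_{\mu,1/2}(\sigma_j)\leqslant Q^+(\sigma_j)\ \text{ for all }j,\qquad\Pr[Q^+(\sigma)>Q^-(\sigma)+1]\leqslant3\eta.$$

*Proof.* If the support of $\mu$ has size at most $K$, take $Q^\pm=Q_{\mu,1/2}$. Otherwise, let $H$ consist of the $K$ heaviest points, and let $T=\mu(X\setminus H)>0$.

*Step 1: sampling the light points.* Let $\nu$ agree with $\mu$ on $H$, and put mass $T/K$ on each of $K$ independent draws from $\mu$ conditioned on $X\setminus H$. Say that $\nu$ *fits* a score $\sigma$ if $|\nu(\sigma\leqslant t)-\mu(\sigma\leqslant t)|\leqslant\gamma T$ for all $t$.

Scores take at most $2W$ values. By Hoeffding's inequality, $\nu$ fails to fit a given score with probability at most $\delta=4We^{-2\gamma^2K}=4We^{-W/50}$. As $k$ is large and $L$ is polynomial in $W$, we have $L\delta+\delta/\eta<1$. By a union bound and Markov's inequality, we can therefore fix a $\nu$ that fits every $\sigma_j$ and fits a random score with probability at least $1-\eta$.

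Put $Q^\pm=Q_{\nu,1/2\pm\gamma T}$. On every score that $\nu$ fits,
$$Q_{\mu,1/2-2\gamma T}\leqslant Q^-\leqslant Q_{\mu,1/2}\leqslant Q^+\leqslant Q_{\mu,1/2+2\gamma T}.$$
It remains to show that the two outer quantiles differ by more than 1 with probability at most $2\eta$. If they do, an integer $t$ strictly between them satisfies
$$\mu(\sigma=t)<4\gamma T,\qquad\mu(\sigma<t)\geqslant\tfrac14,\qquad\mu(\sigma>t)\geqslant\tfrac14.$$

*Step 2: extreme values of $t$.* If $t\leqslant R$ or $t>W$, then the points with $u(J)\leqslant R$ or $u(J)>W-R$ have mass at least $\frac14$. Their expected mass is $2R/W$. So this happens with probability at most $8R/W=\eta$.

*Step 3: the other values of $t$.* Condition on $c$, and fix $t$ with $R<t\leqslant W$. The events $\sigma(J)=t$ are independent, and each has probability $1/W$. Put $w(J)=\min\{\mu(J),T/K\}$ and $T'=\sum_Jw(J)$. We have $T'\geqslant T$. Indeed, either all points of $H$ have mass at least $T/K$, or no point outside $H$ does.

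The total $w$-weight of the points with score $t$ has mean $T'/W$ and variance at most $TT'/(KW)$. By Chebyshev's inequality, it is at most $T'/(2W)$ with probability at most $4W/K$. Since $\mu\geqslant w$ and $4\gamma T<T'/(2W)$, this also bounds the probability that $\mu(\sigma=t)<4\gamma T$. Summing over $t$ gives at most $4W^2/K\leqslant\eta$. $\square$

### 5.2 A Polynomial Upper Bound

**Theorem 14.** *Every agenda $\Phi$ with $m$ issues has $\pi_{\rm maj}(\Phi)\leqslant P(m)$, for a polynomial $P$ that does not depend on $\Phi$.*

*Proof.* Let $e(J)$ record, for all $j\leqslant L$ and $1\leqslant t\leqslant W+R$, whether $\sigma_j(J)\geqslant t$. This takes $L(W+R)=k^{O(1)}$ premises. The majority outcome of a profile determines the median of each $\sigma_j$.

Suppose that the condition of Lemma 7 fails for an inconsistent set $\{\varphi_1,\dots,\varphi_d\}$, where $d\leqslant k$. Then there are $d$ profiles with the same medians such that all agents in the $i$th accept $\varphi_i$. Apply Lemma 13 to the empirical distribution of the $i$th profile to obtain $Q_i^\pm$, and put $Q_{d+1}^\pm=Q_1^\pm$.

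We have $Q_{i+1}^-(\sigma_j)\leqslant Q_i^+(\sigma_j)$ for all $j$. By Lemmas 12 and 13, for each $i\leqslant d$ the inequality
$$Q_{i+1}^-(\sigma)\leqslant Q_i^-(\sigma)+1\tag{1}$$
fails with probability at most $4\eta$.

Draw $(u,c)$ at random. For $0\leqslant i\leqslant d$, let $c^i$ result from $c$ by adding 1 to the coordinates $\varphi_1,\dots,\varphi_i$, and let $\sigma^i$ be the score given by $(u,c^i)$. With probability at least $1-d/(2k)\geqslant\frac12$, all the $c^i$ lie in $\{0,\dots,2k-1\}^\Phi$.

The map $c\mapsto c^i$ is injective and $c$ is uniform. So the probability that $c^i$ lies in this range and $\sigma^i$ violates the $i$th instance of (1) is at most $4\eta$. As $4\eta d<\frac12$, we can fix $(u,c)$ such that each $\sigma^i$, for $i\geqslant1$, satisfies the $i$th instance.

The scores $\sigma^i$ and $\sigma^{i-1}$ agree on all judgment sets containing $\varphi_i$, and $Q_i^-$ depends on no others. Hence
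$$Q_{i+1}^-(\sigma^i)\leqslant Q_i^-(\sigma^i)+1=Q_i^-(\sigma^{i-1})+1.$$
Chaining these inequalities gives $Q_1^-(\sigma^d)\leqslant Q_1^-(\sigma^0)+d$.

But every $J\in X$ omits some $\varphi_i$, so $\sigma^d\geqslant\sigma^0+k+1$ everywhere. Every quantile therefore rises by at least $k+1>d$, a contradiction. $\square$

## 6. Related Work: Premises, Unanimity and Size Bounds

The conflict between premise-based reasoning and unanimity was studied by Nehring (2005), Mongin (2008), and Dietrich and Mongin (2010), who prove impossibility theorems for a given set of premises. Cariani, Pauly, and Snyder (2008) and Dietrich (2016) examine how outcomes depend on the framing of the agenda. Nehring, Pivato, and Puppe (2016) ask when the order of sequential majority votes can be chosen so as to respect unanimity. On the computational side, Endriss, de Haan, and Szeider (2015) refine the hardness results for safety using parameterised complexity. We know of no earlier superpolynomial lower bound on the number of freely chosen premises.

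Several ingredients of our proofs come from elsewhere.

- Couceiro, Marichal, and Teheux (2016) show that conservative median algebras with at least five elements are chains. This concerns the case of Lemma 3 in which every point has its own colour.
- The code in Theorem 5 is *frameproof* in the sense of Boneh and Shaw (1998). The negative half of Theorem 8(iii) parallels their argument that totally secure fingerprinting codes do not exist.
- Theorem 8 rests on the known correspondence between types of constraints and models of monotone computation (Göös, Kamath, Robere, & Sokolov, 2019; Cavalar & Oliveira, 2023). What we add is its connection to the axioms of JA. The lower bounds in Theorems 9 and 10 are reductions to the cited theorems of Potechin and of Raz and Wigderson.
- Ranking by median grades is an established method (Bassett & Persky, 1999).
- Section 5 uses an $\varepsilon$-net (Haussler & Welzl, 1987), sampling as in margin bounds (Schapire, Freund, Bartlett, & Lee, 1998), and a split into heavy and light weights as used for threshold functions (Servedio, 2007).

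## 7. Conclusions and Future Work

For agendas generated by a connective, the literals used by Endriss et al. (2012) either preserve unanimity, or every safe replacement that does so is exponentially larger. With prescribed ballots, the cost depends on what is known about the procedure:

| Agenda | $\pi$ | $\pi_{\rm maj}$ | $\pi_{\rm mon}$ | $\pi_{\rm sys}$ | $\pi_{\rm ind}$ |
|---|---|---|---|---|---|
| Rankings | $O(r^2)$ | $O(r^2)$ | $O(r^2)$ | $r^{\Theta(\log r)}$ | $\infty$ |
| Assignments | $2^{\Omega(\sqrt r)}$ | $r^{O(1)}$ | $2^{\Omega(\sqrt r)}$ | $2^{\Omega(\sqrt r)}$ | $\infty$ |
| Positive ternary disjunctions | $2^{\Theta(v)}$ | $O(v^3)$ | $O(v^3)$ | $O(v^3)$ | $\infty$ |

Three questions remain open. The first is the exact premise complexity of parities. The second concerns Theorem 14, whose polynomial has large degree and whose proof bounds neither the length of the premises nor the cost of computing $h$. An explicit and efficient scheme for agendas with tractable consistency would be of interest. Third, our lower bounds for schemes require one design to serve all numbers of agents, and we have not determined the trade-off when that number is bounded.
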